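# On the Half Step Behind Implicit Regularization in Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Smith, Dherin, Barrett and De showed that after one shuffled epoch of $m$ updates at learning rate $\epsilon$, the mean iterate of stochastic gradient descent (SGD) agrees with gradient flow on a modified loss up to $O(m^3\epsilon^3)$. We give a shorter proof, which expands neither trajectory to second order. Every other minibatch precedes a given minibatch half of the time, but no minibatch precedes itself. Each gradient is therefore evaluated, on average, half of its own step uphill from the center of the flow, and this offset produces the regularizer. The proof needs only locally Lipschitz Hessians, and its constants do not depend on $m$. By a separate argument we improve the error to $O(m^2\epsilon^3)$, and we show that this power of $m$ is optimal.

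## 1 Introduction

Gradient descent (GD) with a finite learning rate $\epsilon$ drifts away from gradient flow in a systematic way. Barrett & Dherin (2021) showed that, to leading order, the drift amounts to adding $(\epsilon/4)\|\nabla C\|^2$ to the loss $C$. Smith et al. (2021) found the corresponding statement for shuffled SGD, where the penalty falls on the individual minibatch gradients.

Their proof expands a whole epoch to second order, averages the resulting double sum over batch orders, and completes a square. It then matches the outcome against a second order expansion of the flow. However, both expansions contain the term $(m^2\epsilon^2/2)\nabla\nabla C\,\nabla C$, which is computed twice only to be cancelled. In this work we avoid both expansions. We ask where each minibatch gradient is evaluated, a question which needs an answer only to first order.

The closest earlier idea is due to Dandi et al. (2022). They compare SGD with several steps of GD, and observe that the difference can be read as each minibatch Hessian acting on a displacement. Related second order calculations appear in Nichol et al. (2018), Gürbüzbalaban et al. (2021) and Rosca & Deisenroth (2023), and Shaw & Whalley (2025) treat an epoch as a splitting method. Beneventano (2023) studies larger learning rates, while Cattaneo & Shigida (2025) include momentum.

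**Main Result.** Split $N$ training examples into $m=N/B$ fixed batches of size $B$, with costs $\hat C_0,\dots,\hat C_{m-1}$ on $\mathbb R^d$ and full loss $C=(1/m)\sum_k\hat C_k$. Starting from $\omega_0$, an epoch of SGD consists of the $m$ updates $\omega_{i+1}=\omega_i-\epsilon\nabla\hat C_{\pi(i)}(\omega_i)$, where $\pi$ is a uniformly random permutation. The modified loss is

$$
\widetilde C_{SGD}=C+\frac{\epsilon}{4m}\sum_{k=0}^{m-1}\|\nabla\hat C_k\|^2=\frac1m\sum_{k=0}^{m-1}\widetilde C_k,
\qquad\text{where}\quad
\widetilde C_k=\hat C_k+\frac\epsilon4\|\nabla\hat C_k\|^2. \tag{1}
$$

Let $\omega(t)$ solve $\dot\omega=-\nabla\widetilde C_{SGD}(\omega)$ with $\omega(0)=\omega_0$, and write $h=m\epsilon$.

We assume that each $\hat C_k$ is twice differentiable on a neighborhood of the closed ball of radius $\rho$ about $\omega_0$. On this ball, its gradient and Hessian have norm at most $K$, and its Hessian is $K$-Lipschitz. Such $\rho,K>0$ exist whenever the costs are three times continuously differentiable near $\omega_0$, so this covers the analytic costs of Smith et al. We prove their theorem in the following form.

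*If $h\le\min(1,\rho)/(2K)$, then*

$$
\mathbb E(\omega_m)=\omega(m\epsilon)+O(m^3\epsilon^3). \tag{2}
$$

Here and throughout, the constant in $O(\cdot)$ depends only on $K$. In particular it does not depend on $m$, on the dimension, or on the batch order.

**Paper structure.** Section 2 contains the entire proof of Equation 2. Section 3 sharpens the error term, and is not needed for that proof. Section 4 compares our argument with earlier derivations.

## 2 A First Order Analysis of Stochastic Gradient Descent

We record one Taylor estimate in Section 2.1 and prove the main result in Section 2.2.

### 2.1 Linearizing at the Center of the Flow

On the ball, an SGD step has length at most $K\epsilon$, and the field $\nabla\widetilde C_k=\nabla\hat C_k+(\epsilon/2)\nabla\nabla\hat C_k\nabla\hat C_k$ is Lipschitz with norm less than $2K$. Hence the flow exists and is unique on $[0,h]$, and both trajectories stay within $2Kh\le\rho$ of $\omega_0$. Define

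$$
z=\frac1h\int_0^h\omega(t)\,dt,\qquad g_k=\nabla\hat C_k(z),\qquad H_k=\nabla\nabla\hat C_k(z).
$$

None of these is random. Every point $x$ on either trajectory satisfies $x-z=O(h)$, so

$$
\nabla\hat C_k(x)=g_k+H_k(x-z)+O(h^2), \tag{3}
$$

$$
\nabla\widetilde C_k(x)=g_k+H_k(x-z)+\frac\epsilon2H_kg_k+O(h^2). \tag{4}
$$

Equation 3 is Taylor's theorem with a Lipschitz Hessian. Equation 4 follows because $\nabla\nabla\hat C_k(x)\nabla\hat C_k(x)=H_kg_k+O(h)$ and $\epsilon\le h$. In particular, both gradients equal $g_k+O(h)$.

### 2.2 The Half Step and Stochastic Gradient Descent

Let $x_k$ be the iterate at which batch $k$ is used. Replacing every gradient of batch $j$ by $g_j+O(h)$ gives

$$
x_k=\omega_0-\epsilon\sum_{j\text{ before }k}g_j+O(h^2),
\qquad
z=\omega_0-\frac\epsilon2\sum_{j}g_j+O(h^2),
$$

where the second formula is the time average of $\omega(t)=\omega_0-(t/m)\sum_jg_j+O(h^2)$. Each $j\ne k$ comes before $k$ with probability $1/2$. When we subtract and take the mean, only the term $j=k$ survives:

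$$
\mathbb E(x_k)-z=\frac\epsilon2\,g_k+O(h^2). \tag{5}
$$

Now average Equation 3 at $x=x_k$ over the batch order, and average Equation 4 at $x=\omega(t)$ over time. In the first case the mean of $x-z$ is given by Equation 5, and in the second it is zero. Both averages are therefore $g_k+(\epsilon/2)H_kg_k+O(h^2)$. Summing over the batches,

$$
\omega(h)-\mathbb E(\omega_m)
=\epsilon\sum_{k=0}^{m-1}\left[\frac1h\int_0^h\nabla\widetilde C_k(\omega(t))\,dt-\mathbb E\big(\nabla\hat C_k(x_k)\big)\right]
=m\epsilon\cdot O(h^2). \tag{6}
$$

The first equality is exact, by the definitions of the flow and of SGD. This proves Equation 2. ∎

#### Remarks on the Analysis

The argument explains the form of the regularizer. The offset $(\epsilon/2)g_k$ changes the gradient of batch $k$ by $(\epsilon/2)H_kg_k$, which is the gradient of $(\epsilon/4)\|\nabla\hat C_k\|^2$ at $z$. For $m=1$, Equation 5 says that GD evaluates its gradient at the start of a step instead of the middle, and we recover the result of Barrett & Dherin (2021).

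The same count handles repeated batches. Suppose that a run uses each batch exactly $n$ times, and that reversing the sequence of batches does not change its distribution (the symmetry assumed by Dandi et al., 2022). Set $h=nm\epsilon$, subject to the same upper bound, and let $x_k$ be the iterate at a uniformly chosen use of batch $k$. There are $n-\delta_{jk}$ other uses of batch $j$, and on average half of them come earlier. Thus

$$
\mathbb E(x_k)=\omega_0-\frac\epsilon2\sum_j(n-\delta_{jk})g_j+O(h^2),
\qquad
z=\omega_0-\frac{n\epsilon}2\sum_jg_j+O(h^2).
$$

Equation 5 is unchanged, and Equation 6 holds for the final iterate with prefactor $n\epsilon$. Hence $\mathbb E(\omega_{nm})=\omega(h)+O(h^3)$.

This gives two further results of Smith et al. An epoch followed by its reverse tracks the modified flow without any averaging. For their $n$-step SGD, which uses each batch $n$ times in a row, the regularizer scales with the learning rate of a single update.

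## 3 The Error Term and the Batch Size

Over one epoch, the regularizer contributes a displacement of order $m\epsilon^2$. The error bound in Equation 2 is small by comparison only when $m^2\epsilon\ll1$, which is a severe condition for small batches. We now show that the same assumptions give

$$
\mathbb E(\omega_m)=\omega(m\epsilon)+O(m^2\epsilon^3). \tag{7}
$$

For fixed $K$, the ratio of this error to $m\epsilon^2$ is $O(N\epsilon/B)$, so the guarantee is preserved when $\epsilon$ and $B$ are scaled together. Appendix A shows that the factor $m^2$ cannot be reduced.

We do not know of an earlier statement of Equation 7. Its two ingredients, stability of the iterates and a variance bound within the epoch, are familiar from convergence analyses of shuffled SGD (Jain et al., 2019; Li, 2026).

Draw independent uniform times $U_0,\dots,U_{m-1}$ in $[0,h]$, and use batch $k$ at time $U_k$. This produces a uniformly random order. Let $X(t)$ be the iterate after all updates with $U_j\le t$, and put $\mu(t)=\mathbb E(X(t))$. Let $Y_k(t)$ be the same run with batch $k$ omitted. All these points lie within $Kh$ of $\omega_0$. Since $x_k=Y_k(U_k)$ almost surely, and the path $Y_k$ is independent of $U_k$,

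$$
\mu(t)=\omega_0-\epsilon\sum_k\mathbb E\big(\mathbf 1_{\{U_k\le t\}}\nabla\hat C_k(x_k)\big)
=\omega_0-\frac1m\sum_k\int_0^t\mathbb E\big(\nabla\hat C_k(Y_k(s))\big)\,ds. \tag{8}
$$

The difference $Y_k-X$ vanishes before time $U_k$, when it jumps to $\epsilon\nabla\hat C_k(x_k)$. Each later update changes it by at most $K\epsilon$ times its norm. Its norm therefore never exceeds $(1+K\epsilon)^mK\epsilon\le2K\epsilon$, and the later changes total at most $2K^2\epsilon h$. Hence

$$
Y_k(t)-X(t)=\epsilon g_k\mathbf 1_{\{U_k\le t\}}+O(\epsilon h). \tag{9}
$$

We use the Efron–Stein inequality in the following form (Boucheron et al., 2013, Theorem 3.1, applied to each coordinate). Let $Z$ be a square integrable vector function of finitely many independent variables, and let $Z_k$ be a square integrable function of all but the $k$-th. Then $\mathbb E\|Z-\mathbb EZ\|^2\le\sum_k\mathbb E\|Z-Z_k\|^2$.

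Taking $Z=X(t)$ and $Z_k=Y_k(t)$ gives $\mathbb E\|X(t)-\mu(t)\|^2\le4K^2\epsilon h$, and so $\mathbb E\|Y_k(t)-\mu(t)\|^2=O(\epsilon h)$. We linearize $\nabla\hat C_k$ at $\mu(t)$, where the Hessian is $H_k+O(h)$, and apply Equation 9:

$$
\mathbb E\big(\nabla\hat C_k(Y_k(t))\big)=\nabla\hat C_k(\mu(t))+\frac{\epsilon t}{h}H_kg_k+O(\epsilon h). \tag{10}
$$

Put $r=(1/m)\sum_kH_kg_k$. The flow satisfies $\dot\omega=-\nabla C(\omega)-(\epsilon/2)r+O(\epsilon h)$. Inserting Equation 10 into Equation 8 and subtracting the flow, we find

$$
\mu(t)-\omega(t)=-\int_0^t\big[\nabla C(\mu(s))-\nabla C(\omega(s))\big]ds+\frac{\epsilon\,t(h-t)}{2h}\,r+O(\epsilon h^2). \tag{11}
$$

Let $\Delta=\sup_{t\le h}\|\mu(t)-\omega(t)\|$. The integral has norm at most $Kh\Delta\le\Delta/2$, so Equation 11 gives $\Delta=O(\epsilon h)$. At $t=h$ the middle term vanishes, leaving

$$
\|\mu(h)-\omega(h)\|\le Kh\Delta+O(\epsilon h^2)=O(\epsilon h^2).
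$$

Since $\mu(h)=\mathbb E(\omega_m)$, this proves Equation 7. ∎

## 4 The Half Step and Second Order Expansions

The earlier derivations known to us follow three routes.

**Expanding and matching.** Smith et al. (2021), and Rosca & Deisenroth (2023) for a fixed batch order, compute the second order terms of both the epoch and the flow. The epoch contributes a Hessian–gradient product for every pair of batches. Smith et al. then estimate the remainder by counting third order terms.

The symmetry behind our probability $1/2$ is theirs. We apply it to the positions $x_k$, before any Hessian enters, and we linearize at the mean of the flow, as in the classical midpoint rule. This removes the double sum, the completion of the square and the second derivative of the flow. Uniformity in $m$ comes from adding $m$ errors of size $O(\epsilon h^2)$.

**Comparing with gradient descent.** Dandi et al. (2022, Theorem 1) also linearize each minibatch gradient under a Lipschitz Hessian assumption. They state the mean difference between SGD and GD with a remainder $O(\epsilon^3)$ for a fixed number of steps. They then interpret it through the displacement $(\epsilon/2)(\nabla\hat C_k-\nabla C)$, of which Equation 5 is the counterpart for the flow.

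To reach Equation 2 from their statement, one must still compare many steps of GD with a modified flow, combine the two corrections, and track the dependence on $m$. Measuring the displacement from $z$ makes these steps unnecessary. The link between an uphill displacement and a gradient penalty is also known from Geiping et al. (2021), who use it to relate this regularizer to sharpness-aware minimization.

**Splitting.** In the framework of Shaw & Whalley (2025), one replaces each update by its own modified flow and composes these flows with the Baker–Campbell–Hausdorff formula. The leading commutators have mean zero under shuffling. This route takes the GD result and the composition formula as inputs, and Equation 2 further requires a remainder estimate for $m$ factors. Section 2 uses neither input.

## 5 Discussion

The implicit regularizer of shuffled SGD can be read off from the mean position at which each batch is used. The comparison also holds batch by batch: each bracket in Equation 6 is $O(h^2)$, so each batch accounts for its own share of the penalty.

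Like the original theorem, our results concern a smooth loss over a short time $h$. They do not cover large learning rates or the kinks of ReLU networks, and they make no claim about test accuracy.

## Appendix A: A lower bound on the error

Let $d=1$, $\omega_0=0$ and $m$ be even. Take $\hat C_k(\omega)=\omega^3/6+s_k\omega$, where half of the $s_k$ equal $1$ and half equal $-1$. Our assumptions hold with $\rho=1$ and $K=2$ for every such $m$. The modified loss is $\omega^3/6+(\epsilon/4)(1+\omega^4/4)$, so the flow remains at $0$.

The signs cancel over a full epoch, which gives exactly

$$
\omega_m=-\frac\epsilon2\sum_{i=0}^{m-1}\omega_i^2 .
$$

Let $S_i=\sum_{l<i}s_{\pi(l)}$. For fixed $m$, we have $\omega_i/\epsilon\to-S_i$ as $\epsilon\to0$. The product of the signs in two distinct positions has mean $-1/(m-1)$, so $\mathbb E(S_i^2)=i(m-i)/(m-1)$. Therefore

$$
\lim_{\epsilon\to0}\frac{\omega(m\epsilon)-\mathbb E(\omega_m)}{\epsilon^3}
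=\frac12\sum_{i=0}^{m-1}\frac{i(m-i)}{m-1}
=\frac{m(m+1)}{12}.
$$

The factor $m^2$ in Equation 7 thus cannot be replaced by any function which is $o(m^2)$.
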